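\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,algorithm}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ntr}{\overline{\operatorname{Tr}}\,}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\begin{document}

\title{Locally Private Quantum Channels, Entanglement\\ and Quantum Statistical Queries}
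\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Angrisani and Kashefi proved that locally differentially private measurements have the same learning power as quantum statistical queries. Their argument needs the users' messages to be classical. We extend the equivalence to private channels with quantum inputs and quantum outputs, chosen adaptively by a curator with unlimited quantum memory. The cost of the extension is governed by the entanglement that a channel can transmit. If $n$ users apply $\epsilon$-private channels with max-relative entropy of entanglement at most $\log r$ to a $d$-dimensional state, the protocol can be simulated to constant error by $O(\tau^{-2}\log d)$ queries of tolerance $\tau=\Theta(1/(n\sqrt{re^\epsilon}))$. For $\epsilon\geq1$, an explicit family of channels shows that this tolerance is optimal jointly in $n$, $r$ and $e^\epsilon$, up to logarithmic factors. In particular, private entanglement-breaking channels are polynomially equivalent to quantum statistical queries, although they can save almost quadratically many users over private measurements. As an application, learning quadratic forms in $m$ variables from quantum examples requires $\Omega(\sqrt{2^m/(re^\epsilon)})$ users.
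\end{abstract}

\section{Introduction}
A quantum learner seldom has unrestricted access to its data. The hardware may deliver only rough expectation values, or the copies of the unknown state may belong to users who do not trust the learner. The first restriction is described by the \emph{quantum statistical query} (QSQ) model \cite{AGY,AHS}, which descends from the model of Kearns \cite{Kearns}. The second is described by \emph{local differential privacy} (LDP) \cite{AR,HRF}: every user processes their own copy so that the message sent to the curator depends only weakly on it. For classical data the two restrictions are polynomially equivalent, by a theorem of Kasiviswanathan et al.\ \cite{KLNRS}. Angrisani and Kashefi \cite{AK} carried this theorem over to quantum data, for users who apply private \emph{measurements}.

Local privacy is, however, a property of arbitrary channels. A user may send a quantum message, and the curator may store all the messages and measure them jointly. The simulations in \cite{KLNRS,AK} draw a classical outcome for each user by rejection sampling, and so they do not cover such protocols. The difficulty is already present for entanglement-breaking channels. Such a channel is a measurement followed by a state preparation, but the measurement need not be private, since privacy may come from the overlaps of the prepared states.

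\paragraph{Our contribution.}
We prove a simulation theorem for all $\epsilon$-LDP channels, with a cost that depends on their entanglement. Call a channel \emph{$r$-bounded} if its max-relative entropy of entanglement is at most $\log r$. The case $r=1$ is that of entanglement-breaking channels. More generally, a user who extracts $\log_2r$ qubits and any amount of classical information from their copy, and then encodes these in a quantum message of any size, applies an $r$-bounded channel. Our main result, Theorem~\ref{thm:main}, simulates every sequential protocol with $n$ such users to error $\beta$, using $O(\tau^{-2}\log d)$ queries of tolerance
\[
\tau=\Theta\!\left(\frac{\beta^2}{n\sqrt{re^{\epsilon}}}\right).
\]
Here $d$ is the input dimension. Neither the size of the messages nor the size of the curator's memory enters the bound. Hence the equivalence of \cite{AK} persists whenever $r$ is polynomial in the number of input qubits. The proof rests on a dimension-free fidelity inequality (Section~\ref{sec:ineq}), which we turn into an algorithm in Section~\ref{sec:equiv}.

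In Section~\ref{sec:test} we show that, for constant $\beta$ and $\epsilon\ge1$, this tolerance is optimal in $n$, $r$ and $e^\epsilon$ simultaneously, up to logarithmic factors. For private measurements a tolerance of order $1/\sqrt n$ suffices, so the passage to quantum messages changes the exponent of $n$ even when no entanglement is transmitted. In Section~\ref{sec:learn} we prove an exponential lower bound for privately learning quadratic forms against a curator who measures jointly.

\paragraph{Related work.}
The closest result is (\cite{AK}, Theorem 4.2), which simulates $n$ private measurements with $O(ne^\epsilon)$ expected queries of tolerance $\Theta(\beta/(ne^{2\epsilon}))$. That simulation is explicit and uses fewer queries than ours. Our bounds concern queries and samples, not running time, and we do not claim optimality in the number of queries, in $\beta$, or as $\epsilon\to0$. The opposite direction, from queries to private protocols, has been refined by Shi and Wang \cite{SW}.

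Bhalerao, Nuradha and Leditzky \cite{BNL} showed that $\epsilon$-LDP channels with $\epsilon\le\log\frac d{d-1}$ break entanglement. They also showed that protocols using the outputs of an entanglement-breaking channel can be simulated by non-private single-copy measurements. For private channels we reduce further, to quantum statistical queries, which are exponentially weaker than single-copy measurements \cite{AHS}, and we allow $r>1$. Private channels with quantum outputs have also been studied for particular tasks, including hypothesis testing \cite{CHR}, the estimation of observables \cite{NBL}, and the encoding of classical data at high privacy \cite{Yoshida}.

Our proofs borrow several ideas. Theorem~\ref{thm:fid} plays the role of the classical variational bound of Duchi, Jordan and Wainwright (\cite{DJW}, Theorem 2). Lemma~\ref{lem:chain} is a quantum form of the subadditivity of the Hellinger distance \cite{Jayram,FKQR}. The combination of a minimax argument with multiplicative weights follows Feldman \cite{Feldman}, with the matrix updates of \cite{TRW,ACHKN}. The encoding of vectors by anticommuting matrices goes back to Tsirelson \cite{Tsirelson}.

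\section{Preliminaries}
All Hilbert spaces are finite-dimensional, all measurements have finitely many outcomes, and logarithms are natural unless a base is shown. The unknown state lives on $\mathbb C^d$ with $d\ge2$. We write $[n]=\{1,\dots,n\}$.

\subsection{Quantum information theory}
We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $|H|=(H^\dagger H)^{1/2}$. The set of Hermitian $d\times d$ matrices with $\|A\|\le1$ is $\cO_d$. The trace distance, the fidelity and the infidelity are
\[
\|\rho-\sigma\|_\tr=\tfrac12\Tr|\rho-\sigma|,\qquad F(\rho,\sigma)=\Tr|\sqrt\rho\sqrt\sigma|,\qquad h(\rho,\sigma)=1-F(\rho,\sigma).
\]
The fidelity is multiplicative on tensor products, and $h\le\|\rho-\sigma\|_\tr\le\sqrt{2h}$. By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications with inner product $F(\rho,\sigma)$; see \cite{Watrous} for these facts. If $\rho$ and $\sigma$ are invertible, there is an orthonormal basis whose outcome distributions $p,\hat p$ satisfy $\sum_y\sqrt{p_y\hat p_y}=F(\rho,\sigma)$ \cite{FC}.

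\begin{definition}[Bounded entanglement]
A channel $\cN$ is \emph{$r$-bounded} if, for every state $\phi$ of a reference system and the input, there is a separable state $\varsigma$ with $(\mathrm{id}\otimes\cN)(\phi)\le r\varsigma$.
\end{definition}
This is the condition $E_{\max}(\cN)\le\log r$ of Christandl and M\"uller-Hermes \cite{CMH}. It is preserved by post-processing and by convex combinations. It holds if $\cN$ has Kraus operators of rank at most $r$. Indeed, the output is then a mixture of vectors $z=z_1+\dots+z_r$, where the $z_i$ are orthogonal product vectors, and $\ket z\bra z\le r\sum_i\ket{z_i}\bra{z_i}$ by Cauchy--Schwarz. In particular, every channel on $\mathbb C^d$ is $d$-bounded.

We will use the noncommutative little Grothendieck inequality of Pisier and Haagerup.
\begin{theorem}[\cite{Haagerup}; see also \cite{Pisier}]
\label{thm:gt}
Let $u$ be a linear map from the complex $d\times d$ matrices to a Hilbert space, and let $\|u\|=\max_{\|A\|\le1}\|u(A)\|$. There are states $\omega_1,\omega_2$ such that, for all $A$,
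\[
\|u(A)\|^2\le\|u\|^2\left(\Tr[\omega_1A^\dagger A]+\Tr[\omega_2AA^\dagger]\right).
\]
\end{theorem}

\subsection{Quantum local differential privacy}
A channel $\cN$ is $\epsilon$-LDP if $\cN(\rho)\le e^\epsilon\cN(\rho')$ for all states $\rho,\rho'$. This is the operator form of the definition in \cite{HRF,AK}. All outputs of such a channel have the same support, and we take inverses and choose bases on that support.

\begin{definition}[Local protocol]
\label{def:protocol}
In an \emph{$(n,\epsilon,r)$-protocol} $\cP$, each of $n$ users holds one copy of $\rho$. In round $i$, the curator applies an arbitrary instrument to its quantum memory. Depending on the \emph{history}, that is, on all outcomes obtained so far, it then names an $r$-bounded $\epsilon$-LDP channel $\cN_i$. User $i$ sends $\cN_i(\rho)$, which is added to the memory. We write $\cP(\rho)$ for the final state of the memory and the history.
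\end{definition}
The answer of a protocol is obtained by an arbitrary measurement of $\cP(\rho)$. A protocol is \emph{non-interactive} if its channels are fixed in advance. The setting of (\cite{AK}, Section 4) is the case where every $\cN_i$ is a measurement.

\subsection{Quantum statistical queries}
On input $A\in\cO_d$ and $\tau>0$, the oracle $\mathsf{QStat}_\rho(A,\tau)$ returns a number within $\tau$ of $\Tr[A\rho]$. A QSQ algorithm is a classical randomized algorithm that makes adaptive queries. It must work for every valid choice of answers.

An \emph{ensemble} is a finite family of states $\rho_\theta$ together with a distribution on $\theta$. Its \emph{query variance} about a state $\hrho$ is
\[
v=\max_{A\in\cO_d}\ \E_\theta\left(\Tr[A(\rho_\theta-\hrho)]\right)^2.
\]
This is the quantity behind the variance lower bound of \cite{AHS}.

\section{Fidelity inequalities under local privacy}
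\label{sec:ineq}
In this section we show that an ensemble with small query variance about $\hrho$ is hard to tell from $\hrho$ after a private channel of bounded entanglement. This holds even for a measurement of the output that is allowed to depend on $\theta$. We need two lemmas.

\begin{lemma}
\label{lem:dom}
If an ensemble has query variance $v$ about $\hrho$, there is a state $\omega_0$ such that, for every Hermitian $A$,
\[
\E_\theta\left(\Tr[A(\rho_\theta-\hrho)]\right)^2\le4v\Tr[\omega_0A^2].
\]
\end{lemma}
\begin{proof}
Let $u(A)$ be the function $\theta\mapsto\Tr[A(\rho_\theta-\hrho)]$, with the $L^2$ norm. A matrix with $\|A\|\le1$ can be written as $A_1+iA_2$ with $A_1,A_2\in\cO_d$. The functions $u(A_1),u(A_2)$ are real, so $\|u\|^2\le2v$. Apply Theorem~\ref{thm:gt} and set $\omega_0=(\omega_1+\omega_2)/2$.
\end{proof}

Let $\omega$ be an invertible state, and take transposes in an eigenbasis $\{\ket a\}$ of $\omega$. For a channel $\cN$ define
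\[
J=\sum_{a,b}\ket a\bra b\otimes\cN(\ket a\bra b),\qquad
\Phi=(\omega^{1/2}\otimes\Id)J(\omega^{1/2}\otimes\Id),\qquad
\widetilde X=\omega^{-1/2}X^{\mathsf T}\omega^{-1/2}.
\]
Thus $\Phi$ is the state obtained by applying $\cN$ to half of a purification of $\omega$. The map $X\mapsto\widetilde X$ is positive and sends $\omega$ to $\Id$. For all $X$ and $G$,
\begin{equation}
\label{eq:choi}
\Tr[\Phi(\widetilde X\otimes G)]=\Tr[J(X^{\mathsf T}\otimes G)]=\Tr[G\,\cN(X)].
\end{equation}
Privacy and bounded entanglement enter this section only through the next lemma.

\begin{lemma}
\label{lem:change}
Let $\cN$ be $r$-bounded and $\epsilon$-LDP. Let $\sigma=\cN(\hrho)$ for some state $\hrho$, and let $\pi=\omega\otimes\sigma$. Then every Hermitian $Z$ satisfies
\[
(\Tr[\Phi Z])^2\le re^\epsilon\Tr[\pi Z^2].
\]
\end{lemma}
\begin{proof}
Put $\Psi=\pi^{-1/2}\Phi\pi^{-1/2}=(\Id\otimes\sigma^{-1/2})J(\Id\otimes\sigma^{-1/2})\ge0$. For states $\xi$ and $\zeta$, privacy gives
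\[
\Tr[\Psi(\xi\otimes\zeta)]=\Tr[\zeta\,\sigma^{-1/2}\cN(\xi^{\mathsf T})\sigma^{-1/2}]\le e^\epsilon.
\]
Since $\Phi\le r\varsigma$ for a separable state $\varsigma$, we get $\Tr[\Psi\Phi]\le re^\epsilon$. By Cauchy--Schwarz,
\[
(\Tr[\Phi Z])^2\le\|\pi^{-1/4}\Phi\pi^{-1/4}\|_2^2\;\|\pi^{1/4}Z\pi^{1/4}\|_2^2.
\]
The first factor equals $\Tr[\Psi\Phi]$. In an eigenbasis of $\pi$, the second equals $\sum_{j,k}\sqrt{\pi_j\pi_k}\,|Z_{jk}|^2$, which is at most $\sum_{j,k}\frac{\pi_j+\pi_k}2|Z_{jk}|^2=\Tr[\pi Z^2]$.
\end{proof}

\begin{theorem}
\label{thm:fid}
Let $\cN$ be $r$-bounded and $\epsilon$-LDP. If an ensemble has query variance $v$ about $\hrho$, then
\[
\E_\theta\,h\big(\cN(\rho_\theta),\cN(\hrho)\big)\le64\sqrt{re^\epsilon v}.
\]
\end{theorem}
\begin{proof}
We combine the optimal tests for the different $\theta$ into a single observable $S$ on the reference and the output. The second moment of $S$ under $\pi$ need not be small. However, we can write $S=H+H^\dagger$ in such a way that $H^\dagger H$ has small expectation, and a truncation shows that this suffices.

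Let $X_\theta=\rho_\theta-\hrho$ and $\sigma=\cN(\hrho)$. With $\omega_0$ from Lemma~\ref{lem:dom}, take
\[
\omega=\tfrac14\left(\omega_0+\E_\theta\rho_\theta+\hrho+\Id/d\right),
\]
and define $\Phi$ and $\pi$ as above.

\emph{Step 1: the observable.} For each $\theta$, choose a basis $\{\ket y\}$ attaining the fidelity between $\cN(\rho_\theta)$ and $\sigma$, with outcome distributions $p$ and $\hat p$. Set
\[
G_\theta=\sum_y\frac{p_y-\hat p_y}{p_y+\hat p_y}\ket y\bra y,\qquad
Q_\theta=\sum_y\frac{(p_y-\hat p_y)^2}{p_y+\hat p_y}.
\]
Then $\|G_\theta\|\le1$, and
\begin{equation}
\label{eq:Q}
Q_\theta=\Tr[G_\theta\cN(X_\theta)]=\Tr[G_\theta^2\,\cN(\rho_\theta+\hrho)]
\ \ge\ \sum_y\big(\sqrt{p_y}-\sqrt{\hat p_y}\big)^2=2h(\cN(\rho_\theta),\sigma).
\end{equation}
Let $Q=\E_\theta Q_\theta$, which we may assume positive, and let $S=\E_\theta\,\widetilde X_\theta\otimes G_\theta$.

Write $w_\theta$ for the probability of $\theta$. We have $S/4=\sum_jE_j\otimes B_j$, where $(E_j,B_j)$ runs over the pairs $(w_\theta\widetilde{\rho_\theta}/4,\,G_\theta)$ and $(w_\theta\widetilde{\hrho}/4,\,-G_\theta)$. The $E_j$ are positive, and $\sum_jE_j\le\Id$ by the choice of $\omega$. Hence $V:z\mapsto\bigoplus_j(E_j^{1/2}\otimes\Id)z$ is a contraction, and $S/4=V^\dagger(\bigoplus_j\Id\otimes B_j)V$. It follows that $\|S/4\|\le1$ and $(S/4)^2\le\sum_jE_j\otimes B_j^2$. Together with \eqref{eq:choi} and \eqref{eq:Q}, this gives
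\begin{equation}
\label{eq:S}
\Tr[\Phi S]=Q,\qquad\Tr[\Phi S^2]\le4Q,\qquad\|S\|\le4.
\end{equation}

\emph{Step 2: the splitting.} Let $Y_\theta$ be the Hermitian solution of $\omega Y_\theta+Y_\theta\omega=X_\theta$. Then
\[
S=H+H^\dagger,\qquad\text{where}\quad H=\E_\theta\;\omega^{1/2}Y_\theta^{\mathsf T}\omega^{-1/2}\otimes G_\theta .
\]
Take real coefficients $c_\theta$ and put $Y=\E_\theta c_\theta Y_\theta$. By Cauchy--Schwarz, Lemma~\ref{lem:dom} and $\omega_0\le4\omega$,
\[
2\Tr[\omega Y^2]=\E_\theta\,c_\theta\Tr[YX_\theta]\le\big(\E_\theta c_\theta^2\big)^{1/2}\big(16v\Tr[\omega Y^2]\big)^{1/2}.
\]
Thus $\|\omega^{1/2}Y^{\mathsf T}\|_2^2=\Tr[\omega Y^2]\le4v\,\E_\theta c_\theta^2$. For complex coefficients, we separate real and imaginary parts and obtain
\[
\big\|\E_\theta\,c_\theta\,\omega^{1/2}Y_\theta^{\mathsf T}\big\|_2^2\le8v\,\E_\theta|c_\theta|^2.
\]
Apply this with $c_\theta$ equal to a fixed matrix entry of $G_\theta\sigma^{1/2}$, and sum over the entries:
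\[
\Tr[\pi H^\dagger H]=\big\|\E_\theta\,\omega^{1/2}Y_\theta^{\mathsf T}\otimes G_\theta\sigma^{1/2}\big\|_2^2\le8v\,\E_\theta\Tr[\sigma G_\theta^2]\le8vQ.
\]
Lemma~\ref{lem:change} with $Z=|H|$ now yields
\begin{equation}
\label{eq:H}
\Tr[\Phi|H|]\le\lambda\sqrt Q,\qquad\text{where}\quad\lambda=\sqrt{8re^\epsilon v}.
\end{equation}

\emph{Step 3: the truncation.} Let $\Pi$ project onto the eigenspaces of $|H|$ with eigenvalue greater than $\sqrt Q$, and let $\Pi'=\Id-\Pi$. Then $\Pi\le|H|/\sqrt Q$ and $\Pi'H^\dagger H\Pi'\le\sqrt Q\,|H|$. By \eqref{eq:H},
\[
\Tr[\Phi\Pi]\le\lambda,\qquad\|H\Pi'\Phi^{1/2}\|_2^2\le\lambda Q.
\]
Decompose $S=\Pi'S\Pi'+(S\Pi+\Pi S)-\Pi S\Pi$. By Cauchy--Schwarz and \eqref{eq:S},
\begin{align*}
|\Tr[\Phi\,\Pi'S\Pi']|&\le2\,\|\Pi'\Phi^{1/2}\|_2\,\|H\Pi'\Phi^{1/2}\|_2\le2\sqrt{\lambda Q},\\
|\Tr[\Phi(S\Pi+\Pi S)]|&\le2\sqrt{\Tr[\Phi S^2]\Tr[\Phi\Pi]}\le4\sqrt{\lambda Q},\\
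|\Tr[\Phi\,\Pi S\Pi]|&\le\|S\|\Tr[\Phi\Pi]\le4\lambda.
\end{align*}
Therefore $Q\le6\sqrt{\lambda Q}+4\lambda$, which implies $Q\le(3+\sqrt{13})^2\lambda\le44\lambda$. By \eqref{eq:Q}, the average infidelity is at most $22\lambda\le64\sqrt{re^\epsilon v}$.
\end{proof}

To pass from one channel to a protocol we need a chain rule. It is important that the expectation below involves only $\hrho$, the state that the simulator will know.

\begin{lemma}
\label{lem:chain}
For every protocol $\cP$ as in Definition~\ref{def:protocol} and all states $\rho,\hrho$,
\[
\|\cP(\rho)-\cP(\hrho)\|_\tr^2\le16\,\hat\E\sum_{i=1}^nh\big(\cN_i(\rho),\cN_i(\hrho)\big),
\]
where $\hat\E$ is the expectation over the history when the protocol is run on $\hrho$.
\end{lemma}
\begin{proof}
Write $h_i$ for the $i$-th summand, which is a function of the history up to round $i$, and put $a^2=\hat\E\sum_ih_i$. Let $\cP'$ behave as $\cP$, except that it aborts just before the $i$-th message if $h_1+\dots+h_i>1$. In that case its final state is a fixed flag, orthogonal to all other outputs. Set $h_i'=h_i$ if the $i$-th message is sent, and $h_i'=0$ otherwise. Then $R=\sum_ih_i'$ lies in $[0,1]$ and has expectation at most $a^2$ on input $\hrho$.

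Purify the two runs of $\cP'$. Each instrument becomes an isometry, controlled by the history register, that appends its outcome to that register. For each history, the $i$-th messages in the two runs become purifications with inner product $1-h_i'$. After an abort we append the same dummy vector in both runs. Let $z_i,\hat z_i$ be the global vectors just before the $i$-th message, and let $z,\hat z$ be the final ones. Regard $h_i'$ and $R$ as diagonal operators on the history register.

The curator's isometries preserve the inner product of the two runs, and the $i$-th message subtracts $\bra{\hat z_i}h_i'\ket{z_i}$ from it. Later steps do not change the distribution of the earlier history. Hence, by Cauchy--Schwarz, $x=\|z-\hat z\|$ satisfies
\[
\frac{x^2}2=\operatorname{Re}\sum_i\bra{\hat z_i}h_i'\ket{z_i}\le\|\sqrt R\,\hat z\|\,\|\sqrt R\,z\|\le a(a+x).
\]
So $\|\cP'(\rho)-\cP'(\hrho)\|_\tr\le x\le3a$.

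Let $p$ and $\hat p$ be the probabilities of aborting on $\rho$ and on $\hrho$. By Markov's inequality, $\hat p\le\min\{1,a^2\}\le a$. The histories that do not abort contribute equally to the trace distances for $\cP$ and for $\cP'$. The others contribute at most $(p+\hat p)/2$ for $\cP$, and exactly $|p-\hat p|/2$ for $\cP'$. Thus $\|\cP(\rho)-\cP(\hrho)\|_\tr\le3a+\hat p\le4a$.
\end{proof}

The distribution of the history under $\hrho$ does not depend on $\theta$. We may therefore average Lemma~\ref{lem:chain} over $\theta$ and apply Theorem~\ref{thm:fid} to each channel.

\begin{cor}
\label{cor:protocol}
If $\cP$ is an $(n,\epsilon,r)$-protocol and an ensemble has query variance $v$ about $\hrho$, then
\[
\E_\theta\|\cP(\rho_\theta)-\cP(\hrho)\|_\tr^2\le2^{10}\,n\sqrt{re^\epsilon v}.
\]
\end{cor}

\section{Private learning with bounded entanglement is equivalent to QSQ learning}
\label{sec:equiv}
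We now give the two simulations. The first is known, and we recall it for completeness.

\subsection{Simulation of QStat queries with locally private channels}
\begin{prop}[cf.\ \cite{AK}, Theorem 4.1, and \cite{SW}]
\label{prop:easy}
Let $\epsilon>0$. A QSQ algorithm making $q$ queries of tolerance $\tau\le1$ can be run, with failure probability at most $\beta$, by an $(n,\epsilon,1)$-protocol with $n=O\big(q\log(2q/\beta)/(\tau^2\tanh^2(\epsilon/2))\big)$.
\end{prop}
\begin{proof}
Let $t=\tanh(\epsilon/2)$. The measurement with effects $(\Id\pm tA)/2$ and outcomes $\pm1/t$ is $\epsilon$-LDP and has mean $\Tr[A\rho]$. By Hoeffding's inequality, the average over $\lceil2\log(2q/\beta)/(t\tau)^2\rceil$ new users is a valid answer to the query $A$, except with probability $\beta/q$. Take a union bound over the queries.
\end{proof}

\subsection{Simulation of locally private channels with QStat queries}
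The simulator searches for a classical description of a state $\hrho$ on which the whole protocol behaves almost as it does on $\rho$. The state $\hrho$ itself may be far from $\rho$.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $\cP$ be an $(n,\epsilon,r)$-protocol on $\mathbb C^d$, let $0<\beta<1$, and set
\[
\tau=\frac{\beta^2}{2^{11}\,n\sqrt{re^\epsilon}}.
\]
There is a QSQ algorithm that, for every $\rho$, makes $\lceil2\tau^{-2}\log d\rceil$ queries of tolerance $\tau$ to $\mathsf{QStat}_\rho$ and returns a description of a state $\hrho$ with
\[
\E\,\|\cP(\rho)-\cP(\hrho)\|_\tr\le\beta.
\]
Consequently, for any final measurement, it can sample the answer of the protocol within total variation distance $\beta$ without further queries.
\end{theorem}

The algorithm comes from the following lemma.

\begin{lemma}
\label{lem:sim}
Let $\cP$ be a map from states on $\mathbb C^d$ to states, and let $a,b\ge0$. Suppose that $\E_\theta\|\cP(\rho_\theta)-\cP(\hrho)\|_\tr^2\le a+bv$ for every $\hrho$ and every ensemble, where $v$ is the query variance about $\hrho$. Then for every $\hrho$ there is a finitely supported distribution $\mu_{\hrho}$ on $\cO_d$ such that
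\begin{equation}
\label{eq:mu}
\|\cP(\rho)-\cP(\hrho)\|_\tr^2\le a+b\,\E_{A\sim\mu_{\hrho}}\big(\Tr[A(\rho-\hrho)]\big)^2\qquad\text{for all states }\rho.
\end{equation}
Moreover, the output $\hrho$ of Algorithm~\ref{alg} satisfies $\E\|\cP(\rho)-\cP(\hrho)\|_\tr^2\le a+2b\tau^2$.
\end{lemma}

\begin{algorithm}[ht]
\textbf{Input} Access to $\mathsf{QStat}_\rho$, a tolerance $\tau$, and the distributions $\mu_{\hrho}$ of \eqref{eq:mu}.\\
\textbf{Output} A classical description of a state $\hrho$.
\begin{enumerate}
\item Set $\hrho_1=\Id/d$ and $T=\lceil2\tau^{-2}\log d\rceil$.
\item For $t=1,\dots,T$, draw $A_t\sim\mu_{\hrho_t}$, let $\eta_t=\mathsf{QStat}_\rho(A_t,\tau)-\Tr[A_t\hrho_t]$, and set
\[
\hrho_{t+1}=\frac{\exp(\log\hrho_t+\eta_tA_t)}{\Tr\exp(\log\hrho_t+\eta_tA_t)}.
\]
\item Return $\hrho_t$ for a uniformly random $t\in[T]$.
\end{enumerate}
\caption{A QSQ algorithm that simulates a local protocol $\cP$}
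\label{alg}
\end{algorithm}

\begin{proof}
Fix $\hrho$. Let $\mathcal K$ be the convex hull of $\{A\otimes A:A\in\cO_d\}$, which is compact. For an ensemble $\mathcal E$ and $B\in\mathcal K$, define
\[
f(\mathcal E,B)=\E_\theta\Big[\|\cP(\rho_\theta)-\cP(\hrho)\|_\tr^2-b\Tr\big[B(\rho_\theta-\hrho)^{\otimes2}\big]\Big].
\]
The hypothesis says that $\sup_{\mathcal E}\min_Bf\le a$. The function $f$ is affine under mixing of ensembles, and it is affine and continuous in $B$. The minimax theorem \cite{Fan}, which needs compactness on one side only, gives a $B\in\mathcal K$ with $f(\mathcal E,B)\le a$ for all $\mathcal E$. Write $B=\E_{A\sim\mu_{\hrho}}A\otimes A$ and take ensembles with one element. This proves \eqref{eq:mu}.

Let $\Delta_t=\Tr[A_t(\rho-\hrho_t)]$. Conditioning on the rounds before $t$ and using \eqref{eq:mu}, we get $\E\|\cP(\rho)-\cP(\hrho_t)\|_\tr^2\le a+b\,\E\Delta_t^2$. By Lemma~\ref{lem:regret}, every run satisfies $\frac1T\sum_t\Delta_t^2\le\tau^2+\frac2T\log d\le2\tau^2$. Averaging over $t$ finishes the proof.
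\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=2^{10}n\sqrt{re^\epsilon}$, so that $\tau=\beta^2/(2K)$. We have $K\sqrt v\le\beta^2/2+K^2v/(2\beta^2)$. By Corollary~\ref{cor:protocol}, Lemma~\ref{lem:sim} applies with $a=\beta^2/2$ and $b=K^2/(2\beta^2)$. It gives
\[
\E\|\cP(\rho)-\cP(\hrho)\|_\tr^2\le\frac{\beta^2}2+\frac{\beta^2}4\le\beta^2,
\]
and the first claim follows by Jensen's inequality. For the second, the simulator computes $\cP(\hrho)$ and samples the outcome of the final measurement on it. The error is at most $\beta$ by convexity and monotonicity of the trace distance.
\end{proof}

Together with Proposition~\ref{prop:easy}, this gives the equivalence.

\begin{cor}
Fix $\epsilon>0$, and consider a task on $m$-qubit states with a classical answer. Up to an arbitrarily small constant loss in success probability, the following are equivalent:
\begin{enumerate}
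\item the task is solved by an $(n,\epsilon,r)$-protocol with $n,r\le\poly(m)$;
\item the task is solved by $\poly(m)$ quantum statistical queries of tolerance $1/\poly(m)$.
\end{enumerate}
\end{cor}

The same method applies to two neighbouring models. One is that of private measurements. In the other, the curator may send a \emph{quantum} register to the user. Round $i$ of such a \emph{coherent} protocol is a channel $\mathcal R_i$ from the curator's memory and the $i$-th copy to the new memory. We require $X\mapsto\mathcal R_i(\xi\otimes X)$ to be $r$-bounded and $\epsilon$-LDP for every memory state $\xi$.

\begin{prop}
\label{prop:variants}
The conclusion of Theorem~\ref{thm:main} holds
\begin{enumerate}
\item with $\tau=\beta/(8\sqrt{ne^\epsilon})$, if every $\cN_i$ is a measurement;
\item with $\tau=\beta^2/(2^8n^2\sqrt{re^\epsilon})$, for coherent protocols.
\end{enumerate}
\end{prop}
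\begin{proof}
Let $\cN$ be an $\epsilon$-LDP measurement with nonzero effects $M_y$, and let $\hat p_y=\Tr[M_y\hrho]$. Privacy gives $M_y\le e^\epsilon\hat p_y\Id$. Using $(\sqrt p-\sqrt{\hat p})^2\le(p-\hat p)^2/\hat p$ and Lemma~\ref{lem:dom},
\[
\E_\theta\,h(\cN(\rho_\theta),\cN(\hrho))\le\frac12\sum_y\frac{4v\Tr[\omega_0M_y^2]}{\hat p_y}\le2e^\epsilon v.
\]
By Lemma~\ref{lem:chain}, we can apply Lemma~\ref{lem:sim} with $a=0$ and $b=32ne^\epsilon$. This proves the first part.

For the second part, let $\xi_{i-1}$ be the memory after $i-1$ rounds on $\hrho$, and put $\cN_i=\mathcal R_i(\xi_{i-1}\otimes\cdot)$. Replace the users' copies of $\rho$ by $\hrho$ one at a time, starting with the first user. This gives $\|\cP(\rho)-\cP(\hrho)\|_\tr\le\sum_i\|\cN_i(\rho)-\cN_i(\hrho)\|_\tr$. By Theorem~\ref{thm:fid},
\[
\E_\theta\|\cP(\rho_\theta)-\cP(\hrho)\|_\tr^2\le2n\sum_i\E_\theta\,h(\cN_i(\rho_\theta),\cN_i(\hrho))\le2^7n^2\sqrt{re^\epsilon v}.
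\]
Now repeat the proof of Theorem~\ref{thm:main} with $K=2^7n^2\sqrt{re^\epsilon}$.
\end{proof}

\section{Testing and learning with private quantum messages}
We first construct a testing problem showing that the tolerance in Theorem~\ref{thm:main} is nearly optimal. We then use Corollary~\ref{cor:protocol} to bound the number of users needed for a learning problem.

\subsection{Private hypothesis testing and the optimal tolerance}
\label{sec:test}
Fix integers $r,s\ge1$ and a privacy level $\epsilon\ge1$. Put $L=\lfloor e^\epsilon\rfloor\ge2$ and $D=rLs^2$. The input space is $\mathbb C\ket0\oplus\mathbb C^D$, of dimension $d=D+1$. For a unit vector $x\in\mathbb R^D$, let $\rho_x$ be the pure state $(\ket0+\ket x)/\sqrt2$. The average of $\rho_x$ over the sphere is
\[
\rho_*=\tfrac12\ket0\bra0+\tfrac1{2D}\Id_D .
\]
For most $x$, a fixed query sees a difference of order at most $1/\sqrt D$ between $\rho_x$ and $\rho_*$. A suitable channel retains much more.

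\begin{lemma}
\label{lem:channel}
There is an $r$-bounded $\epsilon$-LDP channel $\cN$ such that $\cN(\rho_*)$ is maximally mixed and $h(\cN(\rho_x),\cN(\rho_*))\ge1/(1000s)$ for every unit vector $x\in\mathbb R^D$.
\end{lemma}
\begin{proof}
\emph{Construction.} Index the basis of $\mathbb C^D$ by triples $(l,b,j)\in[r]\times[Ls]\times[s]$, and call each pair $(l,b)$ a block. The output has one register for each block. It carries $s$ pairwise anticommuting traceless Hermitian unitaries $\gamma_{lb1},\dots,\gamma_{lbs}$, for instance Jordan--Wigner matrices. One further register carries $C_1=\Id$ and pairwise anticommuting traceless Hermitian unitaries $C_2,\dots,C_r$. Operators on different registers commute. Let $d'$ be the total output dimension, and write $\ntr=\Tr/d'$.

For $g\in\{\pm1\}^D$, define $K_g:\mathbb C^d\to\mathbb C^r$ by $K_g\ket0=\ket1$ and $K_g\ket{l,b,j}=g_{lbj}\ket l$. For uniformly random $g$ we have $\E_gK_g^\dagger K_g=\Id$. Define
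\[
\Omega_g=\prod_{l,b}\Big(\Id+\frac1{\sqrt s}\sum_jg_{lbj}\gamma_{lbj}\Big),\qquad
\mathcal C(Y)=\sum_{l,l'}Y_{ll'}C_lC_{l'},\qquad
\Lambda(X)=\E_g\,\Omega_g\,\mathcal C(K_gXK_g^\dagger).
\]
For real $c$ we have $(\sum_jc_j\gamma_{lbj})^2=\|c\|^2\Id$. Hence $\Omega_g\ge0$, and $\ntr\Omega_g=1$. The map $\mathcal C$ is completely positive, because the block matrix $(C_lC_{l'})_{l,l'}$ is positive, and $\ntr\mathcal C(Y)=\Tr Y$. Thus $\Lambda/d'$ is a channel. It is a post-processing of $X\mapsto\E_g\ket g\bra g\otimes K_gXK_g^\dagger$, whose Kraus operators have rank at most $r$. So it is $r$-bounded, and the same holds for
\[
\cN(X)=\frac{9\Tr[X]\,\Id+\Lambda(X)}{10\,d'}.
\]

\emph{The output on a pure state.} For $x\in\mathbb C^D$, put
\[
W_{lb}=\frac1{\sqrt s}\sum_jx_{lbj}\gamma_{lbj}C_l,\qquad W=\sum_{l,b}W_{lb}.
\]
Write $i,i'$ for triples. Then $\E_g\Omega_g=\Id$ and $\E_g\,g_i\Omega_g=\gamma_i/\sqrt s$. Also, $\E_g\,g_ig_{i'}\Omega_g$ equals $\gamma_i\gamma_{i'}/s$ if $i,i'$ lie in different blocks, and $\delta_{ii'}\Id$ if they lie in the same block. Expanding, we find that every vector $\ket\psi=\alpha\ket0+\ket x$ satisfies
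\begin{equation}
\label{eq:Lambda}
\Lambda(\ket\psi\bra\psi)=(\alpha\Id+W)(\alpha\Id+W)^\dagger-\sum_{l,b}W_{lb}W_{lb}^\dagger+\|x\|^2\Id.
\end{equation}
In particular, $\Lambda$ sends each basis state to $\Id$, so $\cN(\rho_*)=\Id/d'$.

\emph{Privacy.} Suppose first that $x$ is real. Write $x_l$ and $x_{lb}$ for its subvectors, and $W=\sum_l\Gamma_lC_l$ with $\Gamma_l=s^{-1/2}\sum_{b,j}x_{lbj}\gamma_{lbj}$. Then
\[
\|\Gamma_l\|\le s^{-1/2}\sum_b\|x_{lb}\|\le\sqrt L\,\|x_l\|.
\]
The $\Gamma_l$ are Hermitian and commute with each other and with all the $C_{l'}$, so $(\sum_{l\ge2}\Gamma_lC_l)^2=\sum_{l\ge2}\Gamma_l^2$. Adding the term $l=1$ gives $\|W\|\le\sqrt{2L}\,\|x\|$. For complex $x$ we separate real and imaginary parts and get $\|W\|\le2\sqrt L\,\|x\|$. For a unit vector $\psi$, \eqref{eq:Lambda} now yields
\[
\|\Lambda(\ket\psi\bra\psi)\|\le\big(|\alpha|+2\sqrt L\|x\|\big)^2+1\le4L+2\le5e^\epsilon.
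\]
Hence $9\Id\le10d'\cN(\rho)\le(9+5e^\epsilon)\Id$ for every state $\rho$. Since $e^\epsilon\ge9/4$, we have $9+5e^\epsilon\le9e^\epsilon$, so $\cN$ is $\epsilon$-LDP.

\emph{Infidelity.} Let $x$ be a real unit vector. Then $W_{lb}^2=\|x_{lb}\|^2\Id/s$, and \eqref{eq:Lambda} gives
\[
f:=d'\cN(\rho_x)=\Id+\frac W{10}+\frac{W^2-\Id/s}{20}.
\]
A product of operators $W_{lb}$ is traceless if some block occurs in it an odd number of times. Therefore
\[
\ntr W=\ntr W^3=0,\qquad\ntr W^2=\frac1s,\qquad\ntr W^4\le3\Big(\sum_{l,b}\|W_{lb}\|^2\Big)^2=\frac3{s^2}.
\]
It follows that $\ntr[(f-\Id)W]=1/(10s)$ and $\ntr[(f+\Id)W^2]\le2.1/s$. Write $h=h(\cN(\rho_x),\Id/d')$, so that $\ntr(\sqrt f-\Id)^2=2h$. Since $f$ commutes with $W$, Cauchy--Schwarz gives
\[
\frac1{100s^2}\le\ntr\big[(\sqrt f-\Id)^2\big]\;\ntr\big[(\sqrt f+\Id)^2W^2\big]\le2h\cdot\frac{4.2}s.
\]
Thus $h\ge1/(840s)$.
\end{proof}

\begin{theorem}[Optimality of the tolerance]
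\label{thm:opt}
There is an absolute constant $C$ with the following property. For all integers $r,s,q\ge1$ and all $\epsilon\ge1$, there is a testing problem in dimension $d=1+r\lfloor e^\epsilon\rfloor s^2$ such that:
\begin{enumerate}
\item a non-interactive $(n,\epsilon,r)$-protocol with $n=\lceil Cs\log(qd)\rceil$ solves it with error at most $1/10$;
\item no algorithm making $q$ queries of tolerance at least $C\sqrt{\log(2q)}/(s\sqrt{re^\epsilon})$ solves it with error at most $1/3$.
\end{enumerate}
Hence a $q$-query simulation of this protocol within total variation distance $1/5$ must use tolerance
\[
\tau=O\!\left(\frac{\log^{3/2}(qd)}{n\sqrt{re^\epsilon}}\right).
\]
\end{theorem}
\begin{proof}
For $A\in\cO_d$, the function $x\mapsto\Tr[A\rho_x]$ on the unit sphere of $\mathbb R^D$ is $\sqrt2$-Lipschitz and has mean $\Tr[A\rho_*]$. By concentration on the sphere \cite{Vershynin}, it deviates from its mean by more than $t$ with probability at most $2e^{-cDt^2}$, for an absolute constant $c>0$. Let $\tau_0=\sqrt{\log(40q)/(cD)}$. Each set
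\[
\mathcal B_A=\{x:|\Tr[A(\rho_x-\rho_*)]|>\tau_0\}
\]
then has measure at most $1/(20q)$. These sets are preimages of unions of two half-spaces in a real space of dimension $d^2$, so they form a class of VC dimension $O(d^2)$. Uniform convergence \cite{VC}, with accuracy $1/(20q)$, gives a multiset $\mathcal X$ of $M\le(qd)^{O(1)}$ unit vectors of which every $\mathcal B_A$ contains a fraction at most $1/(10q)$. The problem is to decide whether $\rho=\rho_*$ or $\rho\in\{\rho_x:x\in\mathcal X\}$.

For the first claim, let every user apply the channel of Lemma~\ref{lem:channel}, and put $\xi=\frac1M\sum_{x\in\mathcal X}\cN(\rho_x)^{\otimes n}$. For positive matrices $B,B'$ we have $\Tr\sqrt{B+B'}\le\Tr\sqrt B+\Tr\sqrt{B'}$, by the triangle inequality for the trace norm of the block row $(\sqrt B\ \ \sqrt{B'})$. Since $\cN(\rho_*)$ is maximally mixed,
\[
F\big(\xi,\cN(\rho_*)^{\otimes n}\big)\le\frac1{\sqrt M}\sum_{x\in\mathcal X}F\big(\cN(\rho_x),\cN(\rho_*)\big)^n\le\sqrt M\,e^{-n/(1000s)}\le\frac1{10M},
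\]
provided $C$ is large enough. The two error probabilities of the Helstrom test between $\xi$ and $\cN(\rho_*)^{\otimes n}$ sum to one minus their trace distance, and hence to at most $1/(10M)$. This test errs with probability at most $1/10$ on $\rho_*$ and on each $\rho_x$.

For the second claim, note that $D\ge re^\epsilon s^2/2$, so the stated tolerance is at least $\tau_0$ when $C$ is large. Let the oracle answer $\Tr[A\rho_*]$ whenever this answer is valid. Fix the coins of the algorithm, and let $A_1,\dots,A_q$ be its queries on $\rho_*$. The run on $\rho_x$ is identical unless $x\in\bigcup_t\mathcal B_{A_t}$, and this union contains at most a tenth of $\mathcal X$. The acceptance probabilities on $\rho_*$ and on a uniformly random $\rho_x$, $x\in\mathcal X$, therefore differ by at most $1/10$. Error at most $1/3$ would require a difference of at least $1/3$.

Finally, a simulation within distance $1/5$ solves the problem with error at most $3/10$, and $1/s=O(\log(qd)/n)$.
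\end{proof}

The case $r=1$ shows that a private entanglement-breaking channel cannot in general be replaced by a private measurement with a comparable number of users.

\begin{cor}
For all large $s$, there is a testing problem in dimension $2s^2+1$ that is solved with error $1/10$ by $O(s\log s)$ users applying a $1$-LDP entanglement-breaking channel, but that requires $\Omega(s^2/\log s)$ users applying adaptively chosen $1$-LDP measurements.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:opt} with $r=\epsilon=1$ and $q=s^3$. Suppose that $n'\le s^2$ private measurements solve the problem with error $1/10$. Proposition~\ref{prop:variants} with $\beta=1/5$ gives a QSQ algorithm with error at most $3/10$, tolerance $1/(40\sqrt{en'})$, and $O(s^2\log s)\le q$ queries. This tolerance must be $O(\sqrt{\log s}/s)$, so $n'=\Omega(s^2/\log s)$.
\end{proof}

\subsection{Private learning of quadratic forms}
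\label{sec:learn}
For a quadratic form $f(x)=x^{\mathsf T}Bx$ on $\mathbb F_2^m$, consider the quantum example
\[
\ket{\psi_f}=2^{-m/2}\sum_{x\in\mathbb F_2^m}\ket{x,f(x)}.
\]
Without privacy, polynomially many single-copy measurements identify $f$ \cite{ABDY}. Angrisani and Kashefi combined their equivalence with the lower bound of \cite{AHS} to show that private measurements do not. We extend this to quantum messages and joint measurements.

\begin{prop}
Let $m\ge2$. If an $(n,\epsilon,r)$-protocol identifies every quadratic form $f$ from $\ket{\psi_f}$ with probability at least $2/3$, then
\[
n\ge2^{-13}\sqrt{\frac{2^m}{re^\epsilon}}.
\]
\end{prop}
\begin{proof}
Draw $f$ uniformly from the $2^{m(m+1)/2}$ multilinear polynomials of degree at most two with $f(0)=0$. These are exactly the quadratic forms, viewed as functions. Let $\rho_f=\ket{\psi_f}\bra{\psi_f}$ and $\hrho=\E_f\rho_f$.

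We claim that the signs $\chi_x=(-1)^{f(x)}$, $x\ne0$, are uniform and four-wise independent. It suffices to find, for each nonempty set $T$ of at most four nonzero points, a form $f$ with $\sum_{x\in T}f(x)=1$. Adding the point $0$ if necessary, we may assume $|T|\in\{2,4\}$. If the points of $T$ have nonzero sum, a linear form works. Otherwise $T$ is an affine plane. In that case take the product of two affine functions that are coordinates on $T$, and remove its constant term.

Write $\ket{\psi_f}=\ket{\xi_0}+\sum_{x\ne0}\chi_x\ket{\xi_x}$, where $\ket{\xi_0}=\E_f\ket{\psi_f}$ and $\ket{\xi_x}=2^{-(m+1)/2}\ket x\ket-$. Here $\ket-=(\ket0-\ket1)/\sqrt2$. For $A\in\cO_d$, four-wise independence gives
\[
\operatorname{Var}_f\Tr[A\rho_f]\le4\sum_{x\ne0}|\bra{\xi_0}A\ket{\xi_x}|^2+2\sum_{x,y\ne0}|\bra{\xi_x}A\ket{\xi_y}|^2\le2^{1-m}+2^{-1-m}.
\]
The query variance about $\hrho$ is therefore at most $4\cdot2^{-m}$.

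When the protocol is run on $\hrho$, its answer equals the random $f$ with probability at most $2^{-m(m+1)/2}\le1/8$. So $\E_f\|\cP(\rho_f)-\cP(\hrho)\|_\tr\ge2/3-1/8\ge1/2$. Corollary~\ref{cor:protocol} now gives $1/4\le2^{11}n\sqrt{re^\epsilon2^{-m}}$.
\end{proof}

Every channel on these $m+1$ qubits is $2^{m+1}$-bounded. At a fixed privacy level, a learner with polynomially many users thus needs $\log_2r\ge m-O(\log m)$, which is almost the largest possible value.

\appendix
\section{The bound for matrix multiplicative weights}
The following estimate is a version of the standard potential argument \cite{TRW,ACHKN} that allows for the errors of the oracle.

\begin{lemma}
\label{lem:regret}
In every run of Algorithm~\ref{alg}, the numbers $\Delta_t=\Tr[A_t(\rho-\hrho_t)]$ satisfy
\[
\sum_{t=1}^T\Delta_t^2\le T\tau^2+2\log d.
\]
\end{lemma}
\begin{proof}
Let $D_t=\Tr[\rho(\log\rho-\log\hrho_t)]$, so that $D_t\ge0$ and $D_1\le\log d$. Let $Z_t=\Tr\exp(\log\hrho_t+\eta_tA_t)$. The Golden--Thompson inequality and Hoeffding's lemma give
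\[
\log Z_t\le\log\Tr[\hrho_te^{\eta_tA_t}]\le\eta_t\Tr[A_t\hrho_t]+\frac{\eta_t^2}2.
\]
Since $|\eta_t-\Delta_t|\le\tau$,
\[
D_t-D_{t+1}=\eta_t\Tr[A_t\rho]-\log Z_t\ge\eta_t\Delta_t-\frac{\eta_t^2}2=\frac{\Delta_t^2-(\eta_t-\Delta_t)^2}2\ge\frac{\Delta_t^2-\tau^2}2.
\]
Summing over $t$ gives the claim.
\end{proof}

\end{document}
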